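\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LT}{\mathrm{LT}}

\title{Sparse pairwise uniform fountain codes match LT codes\\ asymptotically under belief propagation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Call a fountain code pairwise uniform if, given its degree, an output symbol involves any one or two input symbols with the same probability as in an LT code. The arithmetic progressions modulo a prime that are used in practice have this property. We prove that, in the Poisson model, the probability that belief propagation fails on such a code is within $O(k^{-c})$ of that for the LT code with the same degree distribution. Here $k$ is the number of input symbols, $c>0$ is a small absolute constant, and the only further assumption is that the decoding graph has at most $k^{1+c}$ edges in expectation. For any fixed error probability and large $k$, this gives explicit codes with overhead $O(\sqrt k)$ and $O(\log k)$-bit seeds. We also bound the decoded set of an arbitrary fountain code by density evolution, with an error controlled by how often pairs of input symbols occur together.
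\end{abstract}

\section{Introduction}

A fountain code \cite{blmr} turns $k$ input symbols into an unlimited stream of output symbols. Each output symbol is the sum of a random subset of the inputs, and the subsets are independent samples from one distribution. In the LT codes of Luby \cite{lt}, a size $d$ is drawn from a degree distribution $\Omega$, and the subset is uniform among those of size $d$. Luby showed that, for a suitable $\Omega$, belief propagation recovers the input from $k+O(\sqrt k\ln^2(k/\delta))$ output symbols with probability $1-\delta$.

Karp, Luby and Shokrollahi \cite{kls} showed how to compute the error probability of an LT code exactly. Maneva and Shokrollahi \cite{ms} then introduced the Poisson model, in which different subsets are received independently. It gave them a faster algorithm and, through a theorem of Darling and Norris \cite{dn}, the limiting fraction of decoded symbols. They closed by suggesting that the approach extends to general fountain codes.

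These calculations rely on full symmetry, which reduces the state of the decoder to a few counters. Implementations do not have that symmetry. The receiver has to reconstruct each subset from a short seed, and a common choice is an arithmetic progression $\{b,b+a,\ldots,b+(d-1)a\}$ modulo a prime. This is the rule in the LT part of the RaptorQ standard \cite{rfc}. Any two terms of a random progression are uniformly distributed, but they determine all the others. We ask whether the error probability computed for an LT code is also the error probability of such a code.

Earlier work gives answers to first order. The closest is that of Harrelson, Ip and Wang \cite{hiw}, who proved that progressions still allow overhead $o(k)$. Their bound, which we quote from memory, is $k^{5/6}$ up to logarithmic factors. For bounded degrees, the effect of progressions on peeling and hashing thresholds has been studied under the name of double hashing \cite{mt,leconte}. Morrison and Noel \cite{mn} found a sharp threshold for the same spreading process in random subhypergraphs of uniform hypergraphs with small codegrees. A threshold, however, does not determine the error probability of a code near capacity. Such a code has unbounded degrees, and its success is decided by fluctuations of order $\sqrt k$ throughout the decoding.

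Our main result, Theorem \ref{thm:main}, is that the error probability itself is asymptotically the same. It holds for every code whose subsets of each size have the same one-point and two-point marginals as uniform subsets. The degree distribution is arbitrary and may depend on $k$, provided that the expected number of edges in the decoding graph is at most $k^{1+\alpha}$, where $\alpha=10^{-4}$. (The usual designs have $O(k\log k)$ edges.) In the Poisson model, the probability of decoding fewer than $m$ symbols then differs from its LT value by $O(k^{-\alpha}\sqrt{\ln k})$, for every $m$. So the algorithm of \cite{ms} applies to all these codes, up to a vanishing additive error. For a fixed number $n\ge k/2$ of output symbols, the comparison holds up to $o(\sqrt n)$ symbols.

It follows that progressions reach overhead $O(\sqrt{k\ln(1/\delta)})$ for fixed $\delta$ and large prime $k$. A simpler argument gives them an overhead of smaller order than Luby's bound for all prime $k$ and all $\delta\le1/2$ (Theorem \ref{thm:explicit}).

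The Poisson model is what makes this possible. In that model the decoder of any fountain code can be described by independent exponential thresholds, one for each input symbol. The device is due to Sellke \cite{sellke} for epidemics, and a general form appears in Kempe, Kleinberg and Tardos \cite{kkt}. Sorting the thresholds puts the input symbols in a uniformly random order, whatever the code is. The decoder departs from this order by about $\sqrt k$ positions per symbol, which is the very scale that decides success. Most of our work goes into showing that these departures cancel.

Section \ref{sec:def} defines the model and the thresholds. Section \ref{sec:as} uses them to extend the asymptotic analysis of \cite{ms} to general fountain codes. Section \ref{sec:fin} proves the main theorem and its consequences, and Section \ref{sec:disc} discusses its limits.

\section{Background and Definitions}
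\label{sec:def}

Let $V$ be the set of $k\ge2$ input symbols. A \emph{fountain code} is a probability distribution $\mu$ on the nonempty subsets of $V$. Its degree distribution is $\Omega_d=\mu(|A|=d)$, and its average degree is $\bar d=\sum_d d\,\Omega_d$.

\subsection{Belief propagation in the Poisson model}

Whenever a received set contains exactly one undecoded symbol, belief propagation decodes that symbol. It stops when no such set is left. The final decoded set does not depend on the order of the steps.

In the \emph{Poisson model} with mean $n$, each set $A$ is received a Poisson number of times with mean $\lambda_A=n\mu(A)$, independently of the other sets. Repetitions do not help the decoder, so this is the model of \cite{ms} with reception probabilities $1-e^{-\lambda_A}$. The \emph{weight} of a family of sets is the sum of their $\lambda_A$. For $v\ne w$ we write
\[
\lambda_{vw}=\sum_{A\ni v,w}\lambda_A,\qquad\text{and we put}\qquad B=\max_v\sum_{A\ni v}\lambda_A .
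\]

\subsection{Pairwise uniform codes}

Let $b_d=nd\,\Omega_d/k$. The code is \emph{pairwise uniform} if, for all $d$ and all $v\ne w$,
\begin{equation}\label{eq:pu}
\sum_{A\ni v,\ |A|=d}\lambda_A=b_d,\qquad
\sum_{A\ni v,w,\ |A|=d}\lambda_A=b_d\,\frac{d-1}{k-1}.
\end{equation}
This condition does not depend on $n$. It implies $B=\sum_d b_d=n\bar d/k$.

The LT code is pairwise uniform. So is the \emph{progression code}, in which $k$ is prime, $V=\mathbb Z_k$, and a set of size $d$ is $\{b+ia:0\le i<d\}$ with $b$ and $a\neq0$ uniform and independent. Indeed, any two of its terms form a uniform pair of distinct points. More generally, the sets of each size may be drawn from any $2$-design.

\subsection{Thresholds}

For $v\in V$ and $S\subseteq V$ let
\[
H_v(S)=\sum_{A\ni v,\ A\setminus\{v\}\subseteq S}\lambda_A .
\]
This is nondecreasing in $S$ and does not depend on whether $v\in S$. Adding $w$ to $S$ raises it by at most $\lambda_{vw}$.

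Give each $v$ an independent exponential \emph{threshold} $\theta_v$ of mean $1$. Call $Y\subseteq V$ \emph{closed} if $\theta_v>H_v(Y)$ for all $v\notin Y$. The sets $Z_0=\emptyset$, $Z_{t+1}=\{v:\theta_v\le H_v(Z_t)\}$ increase to a closed set $Z$, which is contained in every closed set.

\begin{lemma}\label{lem:thr}
For every fountain code, $Z$ has the distribution of the decoded set in the Poisson model.
\end{lemma}

\begin{proof}
Run the decoder in parallel rounds, and let $Z'_t$ be the decoded set after $t$ rounds. Fix values for $Z'_1,\ldots,Z'_t$. Whether they occur depends only on the sets with at most one point outside $Z'_{t-1}$. If they occur and $v\notin Z'_t$, then no set with $A\setminus Z'_{t-1}=\{v\}$ was received.

The other sets with $A\setminus Z'_t=\{v\}$ have at least two points outside $Z'_{t-1}$. Their weight is $H_v(Z'_t)-H_v(Z'_{t-1})$, where the last term is read as $0$ for $t=0$. For different $v$ these families are disjoint. So in the next round the symbols $v\notin Z'_t$ are decoded independently, with probabilities $1-\exp(H_v(Z'_{t-1})-H_v(Z'_t))$. Since the exponential distribution is memoryless, $(Z_t)$ has the same transition probabilities.
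\end{proof}

List the symbols as $v_1,\ldots,v_k$ by increasing threshold. Put $\tau_j=\theta_{v_j}$, $\tau_0=0$ and $S_j=\{v_1,\ldots,v_j\}$. The ordering is uniform and independent of $(\tau_j)$, and
\begin{equation}\label{eq:renyi}
\tau_j=\sum_{l\le j}\frac{\xi_l}{k-l+1},
\end{equation}
where the $\xi_l$ are independent exponentials of mean $1$. For a pairwise uniform code and $0\le j<k$,
\begin{equation}\label{eq:h}
\E\bigl[H_v(S_j)\mid v\notin S_j\bigr]=h(j):=\sum_d b_d\binom{j}{d-1}\Big/\binom{k-1}{d-1}.
\end{equation}
For the LT code, $H_v(S)=h(|S|)$ whenever $v\notin S$. The number of symbols it decodes is therefore
\begin{equation}\label{eq:zeta}
\zeta=\min\{j<k:\tau_{j+1}>h(j)\},
\end{equation}
with $\zeta=k$ if there is no such $j$. The recursion of \cite{ms} computes the distribution of $\zeta$.

\section{Asymptotic Analysis of General Fountain Codes}
\label{sec:as}

In this section the code is arbitrary. For $a\in[0,\infty)^V$, the set $S(a)=\{v:\theta_v\le a_v\}$ contains each $v$ independently with probability $1-e^{-a_v}$. Let
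\[
\Phi_v(a)=\E H_v(S(a))=\sum_{A\ni v}\lambda_A\prod_{w\in A\setminus\{v\}}(1-e^{-a_w}).
\]
For real $\epsilon$, let $a^\epsilon$ be the least solution of the equations $a_v=\max\{0,\Phi_v(a)+\epsilon\}$, obtained by iterating them from $a=0$. The case $\epsilon=0$ is density evolution. Finally, let $\sigma^2=\max_v\sum_{w\ne v}\lambda_{vw}^2$.

\begin{theorem}\label{thm:de}
For every fountain code in the Poisson model and every $\epsilon>0$,
\[
\Pr\bigl[S(a^{-2\epsilon})\subseteq Z\subseteq S(a^{\epsilon})\bigr]\ge1-k\,(1+kB/\epsilon)\,e^{-2\epsilon^2/\sigma^2}.
\]
\end{theorem}

\begin{proof}
Fix $a$ and $v$. By the bounded differences inequality \cite{mcd}, each of the events $H_v(S(a))>\Phi_v(a)+\epsilon$ and $H_v(S(a))<\Phi_v(a)-\epsilon$ has probability at most $e^{-2\epsilon^2/\sigma^2}$. If the first occurs for no $v$ at $a=a^\epsilon$, then $S(a^\epsilon)$ is closed and contains $Z$.

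Let $c^0=0$, and let $c^{t+1}_v$ be $\max\{0,\Phi_v(c^t)-\epsilon\}$ rounded down to a multiple of $\epsilon$. These deterministic vectors increase and are bounded by $B$, so $c^{T+1}=c^T$ for some $T\le kB/\epsilon$. Then $c^T_v\ge\max\{0,\Phi_v(c^T)-2\epsilon\}$ for all $v$, and hence $c^T\ge a^{-2\epsilon}$. Suppose that the second event occurs for no $v$ at any of $c^0,\ldots,c^{T-1}$. Then $H_v(S(c^t))\ge c_v^{t+1}$ for all $v$ and $t<T$, and induction gives $S(c^T)\subseteq Z$.
\end{proof}

For example, take pairwise uniform codes with fixed $b_d$ and bounded degrees. Then $\sigma^2=O(1/k)$, and we may use $\epsilon=k^{-1/3}$. Let $z^*$ be the infimum of the $x\in[0,1)$ at which $\sum_d b_dx^{d-1}+\ln(1-x)$ is negative. If this function has no root in $[0,z^*)$, then $|Z|/k\to z^*$ in probability. For LT codes this is the statement that \cite{ms} derives from \cite{dn}.

The margin $\epsilon$ in Theorem \ref{thm:de} has to exceed $\sigma$, which in this example costs more than $\sqrt k$ output symbols. To identify the error probability we need a finer argument.

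\section{Finite-length Analysis of Pairwise Uniform Codes}
\label{sec:fin}

\begin{theorem}\label{thm:main}
Let $\alpha=10^{-4}$. There is an absolute constant $C$ with the following property. Consider a pairwise uniform code in the Poisson model with $n\bar d\le k^{1+\alpha}$. Let $Z$ be its decoded set, and let $Z^{\LT}$ be that of the LT code with the same $k$, $n$ and $\Omega$. Then for every $m$,
\[
\bigl|\Pr[\,|Z|<m\,]-\Pr[\,|Z^{\LT}|<m\,]\bigr|\le Ck^{-\alpha}\sqrt{\ln k}.
\]
\end{theorem}

The block error probability is the case $m=k$. The proof occupies the next four subsections, in which we assume that $k$ is large. Put $M=k^\alpha$, so that $B\le M$. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(k^{-p})$ for every fixed $p$, uniformly in the code and in all indices. Polynomially many such events hold simultaneously w.o.p.

For a step $j$ we write $u=k-j$ and $r=\min\{j,u\}$. The step is \emph{inner} if $r\ge k^{1/20}=M^{500}$. It is \emph{outer} if $j<k$ and $r<2k^{1/20}$. The two ranges overlap.

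\subsection{Perturbing the thresholds}

We first gain some room. Let $\eta_l=1/(M\sqrt{\min\{l,k+1-l\}})$ and, with the $\xi_l$ of (\ref{eq:renyi}), let
\[
\tau_j^{\pm}=\sum_{l\le j}\frac{(1\pm\eta_l)\,\xi_l}{k-l+1}.
\]
Define $\zeta^\pm$ by (\ref{eq:zeta}) with $\tau^\pm$ in place of $\tau$. Then $\zeta^+\le\zeta\le\zeta^-$.

The relative entropy of an exponential of mean $1+\eta$ with respect to one of mean $1$ is $\eta-\ln(1+\eta)$, which is at most $\eta^2$ for $|\eta|\le1/2$. Also $\sum_l\eta_l^2\le2(1+\ln k)/M^2$. By Pinsker's inequality, the distributions of $\zeta^+$ and $\zeta^-$ are within $\sqrt{1+\ln k}/M$ of that of $\zeta$ in total variation. So it is enough to prove that
\begin{equation}\label{eq:sandwich}
\Pr\bigl[\zeta^+\le|Z|\le\zeta^-\bigr]\ge1-O(Mk^{-1/8}).
\end{equation}

\subsection{The outer steps}

At the outer steps the two codes can be compared symbol by symbol.

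\begin{lemma}\label{lem:outer}
With probability $1-O(Mk^{-1/8})$, for all outer $j$ and all $v\notin S_j$, we have $\theta_v\le H_v(S_j)$ if and only if $\theta_v\le h(j)$.
\end{lemma}

\begin{proof}
Given $S_j$ and $\tau_j$, the threshold of each $v\notin S_j$ has density at most $1$. The claim therefore fails at step $j$ with probability at most
\[
\pi_j=\E\sum_{v\notin S_j}|H_v(S_j)-h(j)|.
\]
By (\ref{eq:pu}), the sets of size $1$ and $2$ contribute equally to $H_v(S_j)$ and $h(j)$. The larger sets contribute at most $M(j/(k-1))^2$ to each in expectation. So $\pi_j=O(Mj^2/k)$, and the sum over $j<2k^{1/20}$ is $O(Mk^{-17/20})$.

For the last steps, choose $v$ uniformly outside $S_j$. Then $v$ is uniform in $V$, and $U=V\setminus(S_j\cup\{v\})$ is a uniform $(u-1)$-subset of $V\setminus\{v\}$. We have $H_v(S_j)=\sum_d b_dG_d$, where $G_d$ is the $\mu$-probability that $A$ misses $U$, given $v\in A$ and $|A|=d$. Let $\psi(i)$ be the probability that $U$ misses $i$ given points of $V\setminus\{v\}$. Then $0\le\psi(i)-\psi(i+1)\le u/k$, and
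\[
\E G_d=\psi(d-1),\qquad \E G_d^2=\E\,\psi(2d-1-I).
\]
Here $I=|A\cap A'|$, where $A$ and $A'$ are drawn independently from the sets of size $d$ through $v$.

Let $I_0$ be the size of the intersection of two independent sets of size $d$ of the code, and let $\omega=d^2/k$. By (\ref{eq:pu}), $\E I_0=\omega$ and $\E I_0(I_0-1)\le\omega^2$, so $I_0$ has variance at most $\omega$. Because $v$ is uniform, $\Pr[I=i]=i\Pr[I_0=i]/\omega$. By Cauchy--Schwarz,
\[
\E|I-\omega|=\E\bigl[I_0|I_0-\omega|\bigr]/\omega\le\sqrt{\omega+1}\le\sqrt{k+1}.
\]
All this also holds for the LT code, whose $G_d$ is the constant $\psi(d-1)$. Subtracting the two formulas for $\E G_d^2$ gives
\[
\operatorname{Var}G_d\le(u/k)\cdot2\sqrt{k+1}\le3u/\sqrt k.
\]
Hence $\pi_j\le uM\sqrt{3u}\,k^{-1/4}$, and the sum over $u<2k^{1/20}$ is $O(Mk^{-1/8})$.
\end{proof}

\subsection{The inner steps}

We use the following standard form of concentration.

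\begin{lemma}\label{lem:conc}
Let $F$ be a function of the first $r$ entries of a uniformly random ordering of a finite set. Let the random variable $\partial F$ be the largest change in $F$ that one transposition of the ordering can cause.
\begin{enumerate}
\item[(i)] If $\partial F\le c$ always, then $\Pr[|F-\E F|\ge x]\le2e^{-x^2/(2rc^2)}$.
\item[(ii)] For $p\ge2$, $\|F-\E F\|_p\le C_p\sqrt r\,\|\partial F\|_p$, where $C_p$ depends only on $p$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal F_t$ record the first $t$ entries. Given $\mathcal F_t$, exchanging entry $t$ with a uniform entry in position $t$ or later produces an ordering that is uniform given $\mathcal F_{t-1}$. So the $t$-th increment of the martingale $\E[F\mid\mathcal F_t]$ is at most $\E[\partial F\mid\mathcal F_t]$ in absolute value. Azuma's inequality gives (i). Burkholder's inequality \cite{burk} and the triangle inequality in $L^{p/2}$ give (ii).
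\end{proof}

For a function of a uniform subset of given size, we can take $r$ to be the size of the subset or of its complement, whichever is smaller.

With each inner step $j$ we associate three scales,
\[
\rho=\lceil r^{2/5}\rceil,\qquad \nu=\lceil M^3\sqrt r\,\rceil,\qquad s=\lceil M^6\sqrt r\,\rceil .
\]
They satisfy $\rho=o(\nu)$, $M^2\nu=o(s)$ and $s=o(r)$. We look at the window $W=\{v_{j+1},\ldots,v_{j+s}\}$. Consecutive thresholds in $W$ are about $1/u$ apart, so multiplying by $u$ converts weights into positions. The next lemma says that, compared with the LT code, the symbol $v_{j+i}$ is advanced by some number $g_i$ of positions. Up to the small error $\rho$, these advances do not depend on which part of $W$ is decoded, and they cancel.

\begin{lemma}\label{lem:inner}
W.o.p., for each inner $j$ there are numbers $g_1,\ldots,g_s\in[-\nu,\nu]$ such that the following hold.
\begin{enumerate}
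\item[(a)] $u|H_v(S_i)-h(i)|\le\nu$ for all $v\in V$ and $j\le i\le j+s$.
\item[(b)] If $S_j\subseteq Y\subseteq Y'\subseteq S_{j+s}$ and $v\in V$, then $u(H_v(Y')-H_v(Y))$ and $u(h(|Y'|)-h(|Y|))$ are at most $M^2|Y'\setminus Y|+1$.
\item[(c)] For each $Y$ with $S_j\subseteq Y\subseteq S_{j+s}$, all but at most $\rho$ of the indices $1\le i\le s$ satisfy
\[
\bigl|u\bigl(H_{v_{j+i}}(Y)-h(|Y|)\bigr)-g_i\bigr|\le\rho .
\]
\item[(d)] Let $N(t)=\#\{1\le i\le s:i\le t+g_i\}$. For integers $t$, we have $N(t)\ge t-\rho$ if $0\le t\le s-\nu$, and $N(t)\le t+\rho$ if $\nu\le t\le s$.
\item[(e)] For $0\le i\le s$, we have $|u(\tau_{j+i}-\tau_j)-i|\le\rho$ and $u|\tau^\pm_{j+i}-\tau_{j+i}|\ge10\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $j$, and let $D=Mk/u$. Since $(j+s)/(k-1)\le1-u/(2k)$, the sets of size greater than $D$ contribute at most $Me^{-M/4}$ to $h(j+s)$ and to $\E H_v(S_{j+s})$. By Markov's inequality, w.o.p.\ they contribute at most $k^{-2}$ to $H_v(Y)$ for all $v$ and all $Y\subseteq S_{j+s}$.

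We delete these sets. For the rest of this proof $H$ and $h$ refer to the remaining sets, and our estimates leave room for the error of at most $1/k$ that this causes in $uH$ and $uh$. Condition (\ref{eq:pu}) still holds, with $b_d=0$ for $d>D$, and now
\[
\lambda_{vw}\le BD/k\le\kappa:=M^2/u .
\]
This proves (b), the statement about $h$ being the case of the LT code. We define
\[
g(v)=u(H_v(S_j)-h(j)),\qquad g_i=g(v_{j+i}).
\]

\smallskip\noindent\emph{Part (a).}
By (\ref{eq:h}), $\E H_v(S_i)$ lies between $h(i-1)$ and $h(i)$, which differ by at most $\kappa$. Apply Lemma \ref{lem:conc}(i) with $c=\kappa$, noting that $\min\{i,k-i\}\le2r$. A deviation of $\nu/(2u)$ from the mean has probability at most $2e^{-M^2/16}$. This proves (a), and also $|g(v)|\le\nu$ for all $v$.

\smallskip\noindent\emph{Part (c).}
We first show that the sets through a given point seldom contain two other points of $W$. Let
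\[
Q_z=\sum_{A\ni z}\lambda_A\,\max\{0,\,|(A\cap W)\setminus\{z\}|-1\}.
\]
The set $W$ is a uniform $s$-subset of $V$. Reveal its points one at a time. A new point $w\ne z$ raises $Q_z$ by the weight of the sets that contain $z$, $w$ and an earlier point other than $z$. This is at most $\kappa$. The sets that contain $z$ and such an earlier point have weight at most $s\kappa$, and each has at most $D$ points. So the conditional mean of the increase is at most $s\kappa D/(k-s)$.

Thus $Q_z/\kappa$ is a sum of variables in $[0,1]$ whose conditional means add up to at most $2Ms^2/u\le8M^{13}$. It follows that $\E e^{Q_z/\kappa}\le e^{16M^{13}}$, and w.o.p.
\begin{equation}\label{eq:Q}
Q_z\le q:=M^{14}\kappa\qquad\text{for all }z\in V.
\end{equation}
For the LT code, $\max_zQ_z$ does not depend on $W$, so there (\ref{eq:Q}) always holds.

Condition on a set $W$ that satisfies (\ref{eq:Q}). Then $S_j$ is a uniform $j$-subset of $V\setminus W$. Let $\phi(i)$ be the probability that it contains $i$ given points of $V\setminus W$. By (\ref{eq:pu}), the number
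\[
\gamma=\sum_{A\ni v,w}\lambda_A\,\phi(|A|-2)
\]
is the same for all $v\ne w$, and is the same as for the LT code. For $v\in W$ and $T\subseteq W$, let $\Delta_v(T)=H_v(S_j\cup T)-H_v(S_j)$. We compare $\E\Delta_v(T)$ with
\[
|T\setminus\{v\}|\,\gamma=\sum_{w\in T\setminus\{v\}}\ \sum_{A\ni v,w}\lambda_A\,\phi(|A|-2).
\]
Suppose that $A\ni v$ has $l$ other points in $W$. If $l\le1$, it contributes equally to the two quantities. If $l\ge2$, its contributions differ by at most $l\lambda_A\le2(l-1)\lambda_A$. So the two quantities differ by at most $2Q_v\le2q$. The same is true for the LT code, where $\Delta_v(T)=h(j+|T\setminus\{v\}|)-h(j)$. Therefore
\begin{equation}\label{eq:mean}
\bigl|\E\Delta_v(T)-h(j+|T|)+h(j)\bigr|\le4q+\kappa\le5q .
\end{equation}

Now fix $T,T'\subseteq W$ and consider $\sum_{v\in T'}\Delta_v(T)$, a nondecreasing function of $S_j$. A set $A$ is counted only if $|A\cap W|\ge2$, and then at most $2(|A\cap W|-1)$ times. Adding a point $z\notin W$ to $S_j$ thus raises the sum by at most $2Q_z\le2q$. By Lemma \ref{lem:conc}(i), the sum deviates from its mean by $5q\sqrt{rs}$ with probability at most $2e^{-3s}$. There are $4^s$ pairs $(T,T')$, so w.o.p.\ this happens for none of them.

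Given $Y=S_j\cup T$, let $T'$ consist first of the $v\in W$ for which $\Delta_v(T)-h(|Y|)+h(j)$ is positive, and then of those for which it is negative. With (\ref{eq:mean}) and $s\le r$ we get
\[
\sum_{i=1}^s\bigl|u\bigl(H_{v_{j+i}}(Y)-h(|Y|)\bigr)-g_i\bigr|\le20uq\sqrt{rs}=O(M^{19}r^{3/4})=o(\rho^2),
\]
because $r^{1/20}\ge M^{25}$. So fewer than $\rho$ of the terms exceed $\rho/2$, which proves (c).

\smallskip\noindent\emph{Part (d).}
Let $F(S)=\sum_{v\notin S}H_v(S)$ be the weight of the sets with exactly one point outside $S$. By (\ref{eq:h}), the average of $g(v)$ over $v\notin S_j$ is $\bar g=F(S_j)-\E F(S_j)$. We claim that w.o.p.\ $|\bar g|\le M^4$. Put
\begin{align*}
J_z(S)&=F(S\cup\{z\})-F(S\setminus\{z\})\\
&=\sum_{A\ni z}\lambda_A\bigl(\mathbf 1[\,|A\setminus(S\cup\{z\})|=1\,]-\mathbf 1[A\subseteq S\cup\{z\}]\bigr).
\end{align*}
Adding or removing one point changes $J_z$ by at most $2\kappa$. By Lemma \ref{lem:conc}(i), w.o.p.\ every $J_z(S_j)$ is within $M\kappa\sqrt r$ of its mean. By (\ref{eq:pu}), this mean does not depend on $z$.

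Exchanging $z'\in S_j$ for $z\notin S_j$ changes $F$ by $J_z(S_j)-J_{z'}(S_j\cup\{z\})$. So w.o.p.\ $\partial F\le2M\kappa\sqrt r+2\kappa$, and always $\partial F\le2M$. For each fixed $p$, Lemma \ref{lem:conc}(ii) now gives $\|\bar g\|_p=O(M\kappa r)=O(M^3)$. The claim follows by Markov's inequality.

Condition on an $S_j$ for which $|\bar g|\le M^4$ and $|g(v)|\le\nu$ for all $v$. Each $v_{j+i}$ is uniform outside $S_j$, so
\[
\E N(t)=\frac1u\sum_{v\notin S_j}\#\{1\le i\le s:i\le t+g(v)\}.
\]
This is at least $t+\bar g-1$ if $t\le s-\nu$, and at most $t+\bar g$ if $t\ge\nu$. A transposition changes $N(t)$ by at most $2$. By Lemma \ref{lem:conc}(i), a deviation of $\rho/2$ has probability at most $2e^{-\rho^2/(32s)}$. This proves (d).

\smallskip\noindent\emph{Part (e).}
By (\ref{eq:renyi}), $u(\tau_{j+i}-\tau_j)$ is a sum of $i\le s$ independent exponentials with means at most $2$. Its mean is $i+O(s^2/u)=i+O(M^{12})$, and Bernstein's inequality gives the first statement.

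For $j-r<l\le j$ we have $\eta_l\ge1/(M\sqrt{2r})$ and $k-l+1\le2u$. W.o.p.\ the corresponding $\xi_l$ add up to at least $r/2$. Then $u|\tau^\pm_{j+i}-\tau_{j+i}|\ge\sqrt r/(6M)\ge10\rho$.
\end{proof}

\subsection{Comparison of the two decoders}

We now assume the conclusions of Lemmas \ref{lem:outer} and \ref{lem:inner}, and deduce that $\zeta^+\le|Z|\le\zeta^-$. This part of the argument is deterministic. Given $Y$, we call the at most $\rho$ indices that violate (c) \emph{exceptional}.

\medskip\noindent\emph{The lower bound.}
Suppose that $|Z|<\zeta^+$, and let $j$ be the largest index with $S_j\subseteq Z$. Then $j<\zeta^+$ and $v_{j+1}\notin Z$, so
\[
H_{v_{j+1}}(S_j)<\tau_{j+1}\le\tau^+_{j+1}\le h(j).
\]
By Lemma \ref{lem:outer}, $j$ is not outer, and so it is inner.

Let $Y=Z\cap S_{j+s}$ and write $|Y|=j+t$, where $0\le t<s$. Since $|Y|<\zeta^+$, we have $h(|Y|)\ge\tau^+_{j+t+1}$. By (e),
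\begin{equation}\label{eq:margin}
u(h(|Y|)-\tau_j)\ge t+9\rho .
\end{equation}
If $i$ is not exceptional and $i\le t+7\rho+g_i$, then
\[
u(H_{v_{j+i}}(Y)-\tau_j)\ge t+8\rho+g_i\ge i+\rho\ge u(\tau_{j+i}-\tau_j).
\]
As $Z$ is closed and contains $Y$, such a symbol $v_{j+i}$ lies in $Z$, and hence in $Y$. So $t\ge N(t+7\rho)-\rho$. This contradicts (d) unless $t+7\rho>s-\nu$.

Thus $t\ge s-2\nu$, and $Y$ fills almost the whole window. By (b), (a), (\ref{eq:margin}) and (e),
\[
uH_{v_{j+1}}(Y)\ge uh(j+s)-3M^2\nu\ge u\tau_j+t-3M^2\nu>u\tau_{j+1},
\]
since $M^2\nu=o(s)$. Hence $v_{j+1}\in Z$, a contradiction.

\medskip\noindent\emph{The upper bound.}
Let $m=\zeta^-$. We may assume that $m<k$, so that $h(m)<\tau^-_{m+1}\le\tau_{m+1}$. It is enough to find a closed set of size at most $m$. If $m$ is outer, $S_m$ is such a set by Lemma \ref{lem:outer}.

Otherwise let $t=\lfloor s(m)/2\rfloor$, where $s(m)$ is the window length at step $m$, and let $j=m-t$. Then $j$ is inner. From here on $u,\rho,\nu,s$ refer to $j$, and $t=(1/2+o(1))s$. By (e),
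\[
u(h(m)-\tau_j)\le t-8\rho .
\]
For $S_j\subseteq Y\subseteq S_{j+s}$ with $|Y|\le m$, let $R(Y)=\{v\in W:\theta_v\le H_v(Y)\}$. If $v_{j+i}\in R(Y)$ and $i$ is not exceptional, then
\[
i-\rho\le u(H_{v_{j+i}}(Y)-\tau_j)\le t-7\rho+g_i .
\]
By (d), $|R(Y)|\le N(t-6\rho)+\rho\le t$. Moreover, all but at most $\rho$ elements of $R(Y)$ lie in $S_{m+\nu}$.

Start from $S_j$ and iterate the map $Y\mapsto S_j\cup R(Y)$. The sets increase and never have more than $m$ elements, so they reach a fixed point $Y$. By (b), (a) and (e), every $v\in V$ satisfies
\begin{align*}
uH_v(Y)&\le uH_v(S_{m+\nu})+M^2\rho+1\le uh(m)+3M^2\nu\\
&\le u\tau_j+t+3M^2\nu<u\tau_{j+s}.
\end{align*}
So $\theta_v>H_v(Y)$ for all $v\notin S_{j+s}$. The same holds for $v\in W\setminus Y$, because $Y$ is a fixed point. Hence $Y$ is closed. This proves (\ref{eq:sandwich}) and Theorem \ref{thm:main}. \qed

\subsection{Consequences for a fixed number of output symbols}

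Fix $m$. Let $P_p(n)$ be the probability that fewer than $m$ symbols are decoded in the Poisson model. Let $P_f(n)$ be the same probability when exactly $\lfloor n\rfloor$ independent output symbols are received, and let it be $1$ for $n<0$. Then $P_f$ is nonincreasing, and $P_p(n)=\E P_f(X)$ for a Poisson variable $X$ of mean $n$. Since $\Pr[X\le\lceil n\rceil]\ge1/2$,
\begin{equation}\label{eq:depois}
P_f(\lceil n\rceil)\le2P_p(n).
\end{equation}
Although $X$ fluctuates by $\sqrt n$, Theorem \ref{thm:main} carries over with a smaller loss.

\begin{corollary}\label{cor:fixed}
For every $\epsilon>0$ there is a $k_0$ with the following property. For all $k\ge k_0$, all pairwise uniform codes, all $m$, and all $n\ge k/2$ with $n\bar d\le k^{1+\alpha}/2$,
\[
P_f(n+\epsilon\sqrt n)\le P_f^{\LT}(n)+\epsilon
\qquad\text{and}\qquad
P_f^{\LT}(n+\epsilon\sqrt n)\le P_f(n)+\epsilon .
\]
\end{corollary}

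\begin{proof}
Take a sequence of counterexamples with $k\to\infty$. By Helly's theorem we may assume that the monotone functions $z\mapsto P_f(n+z\sqrt n)$ and $z\mapsto P_f^{\LT}(n+z\sqrt n)$ converge pointwise, to $f$ and $f^{\LT}$. Let $G$ be a standard normal variable. By the central limit theorem and monotonicity, $P_p(n+z\sqrt n)\to\E f(z+G)$, and likewise for the LT code.

Theorem \ref{thm:main} gives $\E(f-f^{\LT})(z+G)=0$ for all real $z$. In other words, the two-sided Laplace transform of $(f-f^{\LT})(x)e^{-x^2/2}$ vanishes. So $f=f^{\LT}$ almost everywhere, and in particular at some point of $(0,\epsilon)$. By monotonicity $f(\epsilon)\le f^{\LT}(0)$ and $f^{\LT}(\epsilon)\le f(0)$, a contradiction.
\end{proof}

\subsection{Codes with short seeds}

An output symbol of the progression code is described by its degree and $2\lceil\log_2k\rceil$ further bits. We now choose degree distributions for it. They aim to keep about $\sqrt u$ symbols decodable when $u$ remain, a design rule proposed in \cite{raptor}; see also \cite{spo}.

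\begin{theorem}\label{thm:explicit}
Suppose that the sets of each size are drawn in a pairwise uniform way, for instance as progressions modulo a prime $k$. Let $0<\delta\le1/2$. There are explicit degree distributions for which belief propagation recovers all input symbols, with probability at least $1-\delta$, from the following fixed numbers of output symbols.
\begin{enumerate}
\item[(i)] $k+O(\sqrt{k\ln(1/\delta)})$, with average degree $O(\ln k)$, provided that $k\ge k_0(\delta)$.
\item[(ii)] $k+O\bigl(\ln k\,\sqrt{k\ln(k/\delta)}+\ln k\,\ln(k/\delta)\bigr)$, for every $k$.
\end{enumerate}
The implied constants are absolute.
\end{theorem}

\begin{proof}
We specify the $b_d$, which determine $n=k\sum_db_d/d$ and $\Omega$. By (\ref{eq:depois}) it is enough to achieve $P_p(n)\le\delta/2$ for $m=k$.

Start from Luby's ideal soliton distribution, with $b_1=1/k$ and $b_d=1/(d-1)$ for $2\le d\le k$. It has $n=k$. Its function (\ref{eq:h}), which we call $h_0$, satisfies $h_0(0)=1/k$ and, in falling factorials,
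\[
h_0(j+1)-h_0(j)=\sum_{i\ge1}\frac{(j)_{i-1}}{(k-1)_i}=\frac1{k-1-j}.
\]
To see the last equality, multiply the $i$-th term by $k-1-j$. The result is the probability that, in a random ordering of $k-1$ points, the first point outside a given $j$-set comes in position $i$. Comparing with (\ref{eq:renyi}), we get $h_0(j)=\E\tau_{j+1}$.

For $0\le l\le\log_2k$, say that step $j$ has \emph{level} $l$ if $k2^{-l-1}<u\le k2^{-l}$. Put $w_l=2^{l+1}/k$ and $d_l=\lceil2^{l-1}\rceil$. For each $l$, add $2\epsilon_l$ to $b_{d_l}$, where $\epsilon_l$ is chosen below. This raises $n$ by at most $8\sum_l\epsilon_l/w_l$. Let $j$ have level $l$ and let $v\notin S_j$. By (\ref{eq:pu}), at most a fraction $(u-1)(d_l-1)/(k-1)\le1/2$ of the weight of the sets of size $d_l$ through $v$ contains another point outside $S_j$. So the addition raises $H_v(S_j)$, and also $h(j)$, by at least $\epsilon_l$.

The sequence $\tau_{j+1}-h_0(j)$ is a martingale. At level $l$, for $0<y<1/w_l$,
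\[
\ln\E e^{y(\tau_{j+1}-h_0(j))}\le\sum_{i\ge u}\frac{(y/i)^2}{2(1-y/i)}\le\frac{y^2w_l}{1-yw_l}.
\]
By Doob's maximal inequality, the martingale exceeds $2\sqrt{xw_l}+xw_l$ somewhere in level $l$ with probability at most $e^{-x}$. Take $x_l=\ln(2^{l+3}/\delta)$. With probability at least $1-\delta/4$,
\begin{equation}\label{eq:tau}
\tau_{j+1}\le h_0(j)+2\sqrt{x_lw_l}+x_lw_l\qquad\text{for all $l$ and all $j$ of level $l$.}
\end{equation}

For (i), let $\epsilon_l=2\sqrt{x_lw_l}+x_lw_l$. Then
\[
n=k+O\bigl(\sqrt{k\ln(1/\delta)}+\ln k\,\ln(k/\delta)\bigr),\qquad \bar d\le B=O(\ln(k/\delta)).
\]
By (\ref{eq:zeta}) and (\ref{eq:tau}), the LT code fails with probability at most $\delta/4$. For large $k$, Theorem \ref{thm:main} gives $P_p(n)\le\delta/2$.

For (ii), let $L=\ln(8k/\delta)$, and let $H^0$ be the part of $H$ that comes from the ideal soliton distribution. We claim that, for each $j$, with probability at least $1-2e^{-L}$,
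\begin{equation}\label{eq:H0}
H^0_{v_{j+1}}(S_j)\ge h_0(j)-9\ln k\,\sqrt{L/u}.
\end{equation}
For $u=1$ the left side equals $h_0(j)$. For $u\ge2$, condition on $v_{j+1}$ and discard the degrees with $d-1>(2k/u)\ln k$. Since $j/(k-1)\le1-u/(2k)$, this lowers the mean $h_0(j)$ by at most $(1+\ln k)/k$. Each remaining degree $d\ge2$ contributes $1/(k-1)$ to $\lambda_{vw}$, for a total of at most $4(\ln k)/u$. Lemma \ref{lem:conc}(i) with $x=4\ln k\sqrt{2L/u}$ now gives the claim.

Increase the $\epsilon_l$ of part (i) by $9\ln k\sqrt{Lw_l}$, which adds $O(\ln k\sqrt{kL})$ to $n$. With probability at least $1-\delta/2$, both (\ref{eq:tau}) and (\ref{eq:H0}) hold for all $j$. Then $\tau_{j+1}\le H_{v_{j+1}}(S_j)$ for all $j$, and so $Z=V$.
\end{proof}

The overhead in part (i) is also available when $k$ is not prime. For large $x$ there is a prime in $[x,x+x^{2/3}]$ \cite{ingham}. Choose a prime $p\in[k-2k^{2/3},k-k^{2/3}]$, and then a prime $p'$ with $k\le p+p'\le k+2k^{4/9}$. Pad the input with zeros, split it into blocks of sizes $p$ and $p'$, and superpose the two progression codes in the Poisson model. The padding costs $o(\sqrt k)$ symbols, and (\ref{eq:depois}) applies as before.

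\section{Discussion}

Neither hypothesis of Theorem \ref{thm:main} can simply be dropped. To see that the first condition in (\ref{eq:pu}) is not enough, let only $b_1=1$ and $b_2=2\ln k$ be nonzero. The LT code succeeds with probability tending to $1$, because its pairs form a connected graph. If the pairs come from a fixed perfect matching, the probability of success is at most $(1-e^{-2})^{k/2}$.

To see that some bound on $n\bar d$ is needed, let $V$ be the nonzero vectors of a binary vector space, and let only $b_1=(\ln\ln k)/k$ and $b_3=k^3$ be nonzero. With probability tending to $1$, the LT code receives two singletons and every triple, and succeeds. The triples $\{x,y,x+y\}$ are pairwise uniform, but with them the decoder never leaves the span of the singletons.

We have not optimized $\alpha$, and with its present value Theorem \ref{thm:main} gives no numerical information at practical lengths. Its error is also additive, so it does not compare very small error probabilities. It would be useful to know the true rate of convergence. Finally, our results concern belief propagation on the output symbols alone, with independent uniform seeds. Whether the number of inactivations in the decoder used for RaptorQ is likewise determined by the degree distribution is left open.

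\end{document}
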